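\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Lyapunov function for the Ott--Antonsen equations of a bipartite oscillator network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two populations of identical Kuramoto--Sakaguchi oscillators, coupled only to
each other, can be fully or partially synchronized. Pom\'es, Pietras, and
Montbri\'o obtained the phase diagram of this network by linear stability
analysis. We give a simpler proof in their setting: equal positive couplings,
positive detuning, and, for partial synchrony, the Ott--Antonsen manifold. For
phase lags in $(0,\pi/2)$, one identity yields an explicit Lyapunov function.
The partially synchronized states are then the critical points of a function of
one variable, and the stable ones are its minima. Their stability and
frequencies follow without eigenvalues or integrals. The same identity shows
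that, on this manifold, every solution whose slower population is not initially
in phase converges to an equilibrium, up to a common rotation.
\end{abstract}

\maketitle

Many collective rhythms are produced by two groups of oscillators that drive
each other. In circuits of excitatory and inhibitory neurons, both groups may
follow the rhythm, or one of them may skip cycles~\cite{Boe17}. Pom\'es,
Pietras, and Montbri\'o~\cite{PPM26} found both behaviors, full synchrony (S)
and partial synchrony (PS), in the bipartite Kuramoto--Sakaguchi
model~\cite{SK86}
\begin{equation}
\dot\theta_i^\sigma=\omega_\sigma-\frac KN\sum_{j=1}^N
\sin(\theta_i^\sigma-\theta_j^{\sigma'}-\alpha),\quad i=1,\dots,N.
\label{KS}
\end{equation}
Here $\sigma\in\{A,B\}$ labels a population and $\sigma'$ is the other one.
Their main result is the phase diagram of the two modes. To establish its PS
part, they write the Ott--Antonsen (OA) equations~\cite{OA08} as a
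three-dimensional polar system, compute the eigenvalues on the PS branches,
and follow their signs.

The closest earlier work concerns star networks, to which Eq.~\eqref{KS}
reduces when population $A$ is in phase. The corresponding equilibria and
hysteresis were found by Vlasov, Pikovsky, and Macau~\cite{VPM15} and by Chen
\emph{et al.}~\cite{CSG17}, also by linearization; see too Ref.~\cite{VZP15}.
Linearization does not exclude other attractors, although the phase diagram of
Ref.~\cite{PPM26} asserts that there are none. For a single population, a
Lyapunov function that diverges at synchrony goes back to Watanabe and
Strogatz~\cite{WS94}, and was explained geometrically in Ref.~\cite{CEM17}.

In this Letter, we derive the PS part of the diagram from a Lyapunov function
for the two-population OA equations, Eq.~\eqref{V} below, which appears to be
new. It replaces the eigenvalue calculation by the sign of the quadratic that
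locates the PS-states, and it also excludes other attractors. For the S-state
we use the elementary linearization of Ref.~\cite{PPM26}, in a shortened form.

As in the main text of Ref.~\cite{PPM26}, we take $K>0$,
$\Delta=\omega_A-\omega_B>0$, and $0\le\alpha<\pi/2$. We rescale time so that
$K=1$, and abbreviate
\[
k=2\cos^2\alpha,\qquad \bar\omega=(\omega_A+\omega_B)/2 .
\]
The order parameter $z_\sigma=r_\sigma e^{i\psi_\sigma}$ is the mean of
$e^{i\theta}$ over population $\sigma$, and $\phi=\psi_A-\psi_B$. States that
differ by a common rotation are identified, so an equilibrium may rotate
uniformly. \emph{Stable} means asymptotically stable, and \emph{unstable} means
not Lyapunov stable.

\emph{Statement of the phase diagram.---}We prove the following four
assertions.

(i) Equilibria with $r_A=r_B=1$ exist exactly when $\Delta\le2\cos\alpha$.
They have $\phi=\phi^*$ or $\phi=\pi-\phi^*$, where
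$\phi^*=\arcsin[\Delta/(2\cos\alpha)]$. The second is unstable. The first, the
\emph{S-state}, has frequency
\begin{equation}
\Omega_S=\bar\omega+\sin\alpha\cos\phi^*\le\omega_B+1,
\label{OmS}
\end{equation}
with equality exactly when $\Delta=k$. For $N=1$ it is stable if
$\Delta<2\cos\alpha$. For every $N>1$, and in the OA equations, it is stable if
$\Delta<k$ and unstable if $\Delta>k$.

(ii) In the OA equations with $\alpha>0$, the equilibria with $r_B<1$ are the
incoherent state $z_A=z_B=0$ and the \emph{PS-states}
\begin{equation}
\begin{gathered}
r_A=1,\qquad \phi=\pi/2-\alpha,\qquad r_B=1/\rho_\pm,\\
\rho_\pm=\Delta\pm\sqrt{\Delta^2+1-2k},
\end{gathered}
\label{PS}
\end{equation}
each present when its $\rho_\pm$ is real and exceeds $1$. The $\rho_+$ state is
stable if $\rho_+\ne\rho_-$. All the others are unstable. A stable PS-state
exists exactly when
\begin{equation}
\Delta>k,\qquad\text{or}\qquad \Delta>1\ \text{ and }\ \Delta^2+1>2k .
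\label{region}
\end{equation}

(iii) In the OA equations with $\alpha>0$, every solution with $r_B(0)<1$
converges to an equilibrium. Every equilibrium other than the S-state and the
stable PS-state is unstable.

(iv) In a PS-state, the frequency of the mean fields and the time-averaged
frequency of each $B$-oscillator are
\begin{equation}
\Omega_{PS}=\omega_B+\frac{1+r_B^2}{2r_B},\qquad
\langle\dot\theta^B\rangle=\omega_B+r_B .
\label{freq}
\end{equation}

At the endpoint $\alpha=0$ no PS-state is attracting, as we explain after the
proof of (ii).

\emph{S-states and their stability.---}When each population is in phase,
Eq.~\eqref{KS} becomes
\[
\dot\psi_A=\omega_A-\sin(\phi-\alpha),\qquad
\dot\psi_B=\omega_B+\sin(\phi+\alpha).
\]
The difference of these equations is
\begin{equation}
\dot\phi=\Delta-2\cos\alpha\sin\phi .
\label{Adler}
\end{equation}
This gives the two equilibria, the instability of $\pi-\phi^*$, and the case
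$N=1$. The half-sum gives the value of $\Omega_S$. The equation for $\psi_B$
gives the bound in Eq.~\eqref{OmS}, with equality when $\phi^*+\alpha=\pi/2$,
that is, when $\Delta=k$.

Small perturbations $\xi_i^\sigma$ of the S-state obey
\[
\dot\xi_i^\sigma=-c_\sigma\Big(\xi_i^\sigma-\frac1N\sum_j\xi_j^{\sigma'}\Big),
\]
with $c_A=\cos(\phi^*-\alpha)\ge c_B=\cos(\phi^*+\alpha)$. Differences within
population $\sigma$ decay at the rate $c_\sigma$, and the difference of the two
means at the rate $c_A+c_B$. For $N>1$, stability is therefore decided by the
sign of $c_B$. This is the sign of $\cos\alpha-\sin\phi^*$, hence of
$k-\Delta$, which proves (i) for finite $N$.

\emph{A Lyapunov function for the OA equations.---}We use the following
standard reduction~\cite{OA08,MMS09}. Let a distribution of phases be
transported by $\dot\theta=\omega+\operatorname{Im}[H(t)e^{-i\theta}]$. If its
moments are initially $z^n$ for all $n\ge1$, with $|z|\le1$, then they keep this
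form, with $\dot z=i\omega z+(H-\bar Hz^2)/2$. In the continuum version of
Eq.~\eqref{KS} we have $H=e^{i\alpha}z_{\sigma'}$, so the OA equations are
\begin{equation}
\dot z_\sigma=i\omega_\sigma z_\sigma+\tfrac12\big(e^{i\alpha}z_{\sigma'}
-e^{-i\alpha}\bar z_{\sigma'}z_\sigma^2\big),\qquad |z_\sigma|\le1 .
\label{OA}
\end{equation}
Set
\[
u=X+iY=e^{i\alpha}z_A\bar z_B=r_Ar_Be^{i(\phi+\alpha)},\qquad b=1-r_B^2 .
\]
A state is determined by $r_A$, $r_B$, and $u$. The product rule gives
\begin{align}
\dot b&=-Xb,\label{b}\\
\dot u&=i\Delta u+\tfrac12\big[r_A^2+e^{2i\alpha}r_B^2
-(1+e^{-2i\alpha})u^2\big].\label{u}
\end{align}
Exchanging $A$ and $B$ preserves the form of Eq.~\eqref{OA} and reverses the
signs of $\Delta$ and $\phi$. By Eq.~\eqref{b} and its exchanged version,
$1-r_\sigma^2$ decays at the rate $c_\sigma$ to first order at the S-state.
Since Eq.~\eqref{Adler} holds on $r_A=r_B=1$, the three rates are the same as
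before. This completes (i).

Because $1+e^{-2i\alpha}=k-i\sin2\alpha$, the imaginary part of Eq.~\eqref{u}
is
\begin{equation}
\dot Y=X(\Delta-kY)+D,
\label{Y}
\end{equation}
where
\[
D=\tfrac12\sin2\alpha\,\big(X^2+r_B^2-Y^2\big).
\]
We have $D\ge0$, since $|Y|\le r_B$. Apart from the term $-kD$, the quantity
$\Delta-kY$ thus obeys the same linear equation as $b^k$. As in Darboux's method
for first integrals, we take their quotient. On the invariant region $b>0$,
\begin{equation}
\boxed{\;V=\frac{\Delta-kY}{b^{k}},\qquad
\dot V=-\frac{kD}{b^{k}}\le0 .\;}
\label{V}
\end{equation}

Let $\alpha>0$, and consider a solution with $b>0$ along which $V$ is constant.
Then $X=0$ and $|Y|=r_B$, and $r_B$ is constant by Eq.~\eqref{b}. If $r_B=0$,
Eq.~\eqref{OA} forces $z_A=0$. Otherwise $r_A=1$ and $u=iY$ is constant. At such
a point Eq.~\eqref{u} reads $2\dot u=P(Y)$, where
\begin{equation}
P(Y)=1-Y^2-2Y(\Delta-kY).
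\label{P}
\end{equation}
Hence $V$ is constant only on equilibria. These are the incoherent state and
the states $r_A=1$, $u=iY$ with $P(Y)=0$ and $|Y|<1$, so there are at most
three of them.

The classical arguments of Lyapunov and LaSalle~\cite{LaS60} now give two
facts.

(a) \emph{Every solution either has $r_B\to1$ or converges to one of these
equilibria.} If $r_B\not\to1$, compactness gives a limit point $p$ with $b>0$,
and $V$ decreases to $V(p)$. The limit points with $b>0$ form an invariant set
on which $V=V(p)$, so they are equilibria. Thus $p$ is isolated in the limit
set. That set is connected, so it equals $\{p\}$.

(b) \emph{Such an equilibrium $p$ is stable if it is a strict local minimum of
$V$, and unstable if it is not a local minimum.} By (a), a solution that stays
in a small neighborhood of $p$ converges to $p$. At a strict minimum, the
sublevel sets of $V$ confine nearby solutions to arbitrarily small
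neighborhoods. If $p$ is not a minimum, there are solutions starting arbitrarily
close to it with $V<V(p)$. They cannot converge to $p$, so they leave the
neighborhood.

Neither the list of equilibria nor (a) and (b) used the sign of $\Delta$. They
therefore also hold with $A$ and $B$ exchanged.

\emph{PS-states and their stability.---}For $\Delta>0$, Eq.~\eqref{P} shows
that $P>0$ on $(-1,0]$. The admissible roots thus have $Y=r_B$, which means
$\phi+\alpha=\pi/2$. The factorization $P(Y)=(1-\rho_+Y)(1-\rho_-Y)$ then gives
Eq.~\eqref{PS}.

To find the minima of $V$, write
\[
V=U(r_B)+\frac{k\,(r_B-Y)}{b^{k}},\qquad U(r)=\frac{\Delta-kr}{(1-r^2)^k}.
\]
The second term of $V$ is nonnegative. For $r_B>0$ it vanishes exactly when
$r_A=1$ and $\phi+\alpha=\pi/2$. So a PS-state is a (strict) local minimum of
$V$ exactly when $r_B$ is a (strict) local minimum of $U$. Now
\[
U'(r)=-\frac{kP(r)}{(1-r^2)^{k+1}},\qquad P(0)=1 .
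\]
If the roots are distinct, $U$ has a strict minimum at $1/\rho_+$ and a strict
maximum at $1/\rho_-$, whenever these lie in $(0,1)$. Through a double root $U$
is strictly decreasing. The incoherent state, where $V=\Delta$, is not a
minimum either: for any fixed $r_A>0$ and $\phi+\alpha=\pi/2$, we have
$V=\Delta-kr_Ar_B+O(r_B^2)$. Fact (b) gives all the stability claims in (ii).

It remains to decide which roots are admissible. We have
\[
\rho_\pm-1=\Delta-1\pm\sqrt{(\Delta-1)^2+2(\Delta-k)} .
\]
If $\Delta>k$, only $\rho_+$ exceeds $1$. If $\Delta\le k$ and $\Delta\le1$,
neither does. If $1<\Delta\le k$ and the roots are real, both do, except that
$\rho_-=1$ when $\Delta=k$. This proves Eq.~\eqref{region}, and with it (ii).

At $\alpha=0$ the states \eqref{PS} are still equilibria, but $V$ is conserved
and nowhere locally constant, so none of them attracts a neighborhood. The
$\rho_+$ state with $\rho_+\ne\rho_-$ is still a strict minimum, and hence
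Lyapunov stable.

The transitions can be read off from the same root count. Define
\[
\alpha_M=\arccos\sqrt{\Delta/2},\qquad
\alpha_{PS}=\arccos\big(\tfrac12\sqrt{1+\Delta^2}\big),
\]
for $\Delta<2$ and $1\le\Delta<\sqrt3$, respectively. The S-state loses
stability as $\alpha$ increases through $\alpha_M$. There
$\phi^*=\pi/2-\alpha$, and $P(1)=2(k-\Delta)$ changes sign. For $\Delta\ne1$ the
root at $1$ is simple, so a PS branch crosses the S branch. This is the
transcritical bifurcation.

For $\Delta<1$ the crossing branch is the stable one, and the transition is
continuous. For $1<\Delta<\sqrt3$, the two PS-states are born at $r_B=1/\Delta$
in a saddle-node bifurcation at $\alpha_{PS}<\alpha_M$, and it is the unstable
one that reaches the S-state. Stable S- and PS-states then coexist for
$\alpha_{PS}<\alpha<\alpha_M$, so the transition is discontinuous, with
hysteresis. The two bifurcation curves meet at $(\alpha,\Delta)=(\pi/4,1)$. For
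$\sqrt3\le\Delta<2$ coexistence holds on all of $0<\alpha<\alpha_M$. For
$\Delta\ge2$ and $\alpha>0$, only the PS-state is stable%
~\footnote{The PS eigenvalues are not needed in the proof, but we record them
for comparison. Write $r=1/\rho_\pm$. The exchanged version of Eq.~\eqref{b}
gives the eigenvalue $\lambda=-r\sin2\alpha$. On $r_A=1$, Eq.~\eqref{u} reads
$\dot X=[P(Y)-X^2]/2-XY\sin2\alpha$ and $\dot Y=X(\Delta-kY)+X^2\sin2\alpha$.
Since $P'(r)/2=\Delta-1/r$ and $\Delta-kr=(1-r^2)/(2r)$, the other two are
$\lambda/2\pm[\lambda^2/4-(1-\Delta r)(1-r^2)/(2r^2)]^{1/2}$. So the stable
PS-state attracts exponentially. In note [44] of Ref.~\cite{PPM26}, the last
term under the root is printed with the opposite sign; the stability conclusions
there agree with the sign given here.}.

\emph{Absence of other attractors.---}We next prove (iii), which goes beyond
the local analysis of Ref.~\cite{PPM26}. Let $\alpha>0$ and $r_B(0)<1$. If
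$\Delta>k$, then $(\Delta-k)b^{-k}\le V\le V|_{t=0}$. This keeps $b$ away from
zero, and the solution converges by (a).

If $\Delta\le k$, apply (a) and its exchanged version. Either the solution
converges, or both $r_A$ and $r_B$ tend to $1$. In the latter case $\phi$ obeys
Eq.~\eqref{Adler} up to an error that tends to zero. Since
$\Delta\le k<2\cos\alpha$, that equation has two simple zeros. Remove an
arbitrarily small neighborhood of each. At late times, $\phi$ moves along both
remaining arcs toward $\phi^*$, with speed bounded below. It therefore ends up
staying in one of the two neighborhoods, and so it converges.

The only equilibria not covered by (i) and (ii) have $r_B=1$ and $r_A<1$.
Exchanging the populations turns $P(Y)$ into $P(-Y)$, whose roots in $(-1,1)$
are negative. At these equilibria the exchanged variable $Y$ thus equals
$-r_A$, its least value for the given radii. Any small change of $\phi$ raises
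it and lowers the exchanged $V$. By (b) these equilibria are unstable, which
proves (iii).

\emph{Frequencies and self-organized quasiperiodicity.---}In a PS-state
$u=ir_B$. Dividing Eq.~\eqref{OA} for $\sigma=B$ by $z_B$ gives
\[
i\Omega_{PS}=i\omega_B+\tfrac12\big(u/r_B^2-\bar u\big),
\]
which is the first formula in Eq.~\eqref{freq}.

For the second we use the ordering argument familiar from rotation numbers. All
$B$-oscillators obey the same scalar equation,
\begin{equation}
\dot\theta=\omega_B+\operatorname{Im}\big(e^{i\alpha}z_Ae^{-i\theta}\big).
\label{single}
\end{equation}
Its solutions cannot cross, so real-valued phases that start in $[0,2\pi)$ stay
within $2\pi$ of one another, and hence of their population mean. Averaging
Eq.~\eqref{single} over the population shows that this mean advances at the
constant rate $\omega_B+Y=\omega_B+r_B$. This proves (iv).

Since $\Omega_{PS}>\omega_B+1$, the relative phase $\theta-\psi_A$ obeys an
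autonomous equation on the circle with no fixed point. It slips periodically,
with frequency $\Omega_{PS}-\langle\dot\theta^B\rangle=(1-r_B^2)/(2r_B)$. The
motion of a $B$-oscillator is therefore quasiperiodic, unless this frequency and
$\Omega_{PS}$ are commensurate. At $\theta=\psi_B$ the right side of
Eq.~\eqref{single} has slope $-\cos(\phi+\alpha)=0$. This marginal coupling to
the population's own mean phase is the self-organized quasiperiodicity of
Rosenblum and Pikovsky~\cite{RP07}, identified for this model in
Ref.~\cite{PPM26}. On the stable branch $r_B\to0$ as $\Delta\to\infty$, so
$\langle\dot\theta^B\rangle-\omega_B\to0$ while
$\Omega_{PS}-\omega_B\to\infty$.

\emph{Conclusions.---}For equal positive couplings, $\Delta>0$, and
$0<\alpha<\pi/2$, partial synchrony in the bipartite OA equations is governed by
the identity \eqref{V}. Minimizing $V$ at fixed $r_B$ puts population $A$ in
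phase and selects the marginal phase difference $\pi/2-\alpha$. Minimizing the
remaining function $U$ selects $r_B$. As in Ref.~\cite{PPM26}, the results on
PS-states concern the OA manifold. We make no claim about their stability at
finite $N$ or off that manifold, nor about the more general parameters that
Ref.~\cite{PPM26} defers to its supplement.

\begin{thebibliography}{99}

\bibitem{Boe17} C. B\"orgers, \emph{An Introduction to Modeling Neuronal
Dynamics} (Springer, 2017).

\bibitem{PPM26} P. Pom\'es, B. Pietras, and E. Montbri\'o, Synchronization modes
in bipartite oscillator networks, arXiv:2606.20345 (2026).

\bibitem{SK86} H. Sakaguchi and Y. Kuramoto, A soluble active rotator model
showing phase transitions via mutual entrainment, Prog. Theor. Phys.
\textbf{76}, 576 (1986).

\bibitem{OA08} E. Ott and T. M. Antonsen, Low dimensional behavior of large
systems of globally coupled oscillators, Chaos \textbf{18}, 037113 (2008).

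\bibitem{VPM15} V. Vlasov, A. Pikovsky, and E. E. N. Macau, Star-type
oscillatory networks with generic Kuramoto-type coupling: A model for
``Japanese drums synchrony'', arXiv:1601.02924.

\bibitem{CSG17} H. Chen, Y. Sun, J. Gao, C. Xu, and Z. Zheng, Order parameter
analysis of synchronization transitions on star networks, arXiv:1701.02592.

\bibitem{VZP15} V. Vlasov, Y. Zou, and T. Pereira, Explosive synchronization is
discontinuous, arXiv:1411.6873.

\bibitem{WS94} S. Watanabe and S. H. Strogatz, Constants of motion for
superconducting Josephson arrays, Physica D \textbf{74}, 197 (1994).

\bibitem{CEM17} B. Chen, J. R. Engelbrecht, and R. Mirollo, Hyperbolic geometry
of Kuramoto oscillator networks, arXiv:1707.00713.

\bibitem{MMS09} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Identical phase
oscillators with global sinusoidal coupling evolve by M\"obius group action,
Chaos \textbf{19}, 043104 (2009).

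\bibitem{LaS60} J. P. LaSalle, Some extensions of Liapunov's second method, IRE
Trans. Circuit Theory \textbf{7}, 520 (1960).

\bibitem{RP07} M. Rosenblum and A. Pikovsky, Self-organized quasiperiodicity in
oscillator ensembles with global nonlinear coupling, Phys. Rev. Lett.
\textbf{98}, 064101 (2007).

\end{thebibliography}

\end{document}
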